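\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\relint}{ri}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of the Equivalence of First Order Optimality Conditions for Minimax and Chebyshev Problems with Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

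\begin{document}

\maketitle

\begin{abstract}
Dolgopolik showed that first order optimality conditions for cone constrained minimax problems can be expressed equivalently through a linearised problem, Lagrange multipliers, subdifferentials, a penalty function, cadres, and alternance. We give a short proof of this result in its full generality. The analytic equivalences are read off from one formula for a support function. The most laborious part, the existence of a generalised complete alternance, is obtained by choosing a longest positive circuit in the relative interiors of at most three convex sets. The same argument shows exactly when such an alternance exists.
\end{abstract}

\section{Introduction}

Solutions of minimax problems are traditionally recognised by a finite certificate: a few active gradients that balance one another with positive weights. Written as a rank condition, this certificate is a \textit{cadre} \cite{Descloux}; written as a sign pattern of determinants, it is an \textit{alternance} \cite{DaugavetMalozemov,DemyanovMalozemov}. Such certificates are used in numerical methods \cite{ConnLi}. The theory of cone constrained optimisation, on the other hand, is usually phrased in terms of multipliers, normal cones and penalty functions \cite{BonnansShapiro}.

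The two languages were brought together by Dolgopolik \cite{Dolgopolik}, whose main result is the equivalence of six forms of first order conditions for minimax problems with a cone constraint in a Banach space. His proof uses a series of separation arguments and, for complete alternance, two geometric lemmas followed by three different constructions. For linear Chebyshev approximation without constraints, related equivalences were derived from convex analysis by Goldsztejn \cite{GoldsztejnSurvey,GoldsztejnCenters}. His certificates of a sharp minimum in $\R^d$ come from Steinitz's theorem and the theory of positive bases \cite{Davis} (see \cite{BonniceReay} for refinements), and may contain up to $2d$ vectors. A complete alternance must contain exactly $d+1$ vectors, so these results do not provide one.

The aim of this paper is to simplify the proof of Dolgopolik's result without adding any assumptions. We prove Theorems~2.8, 2.12, 2.19, 2.24 and Proposition~2.16 of \cite{Dolgopolik}, which together make up the equivalence. We also prove the underlying optimality conditions (Theorems~2.2 and 2.3 there) and the versions for Chebyshev problems. Second order conditions and special classes of problems are not considered. Only textbook facts are used; in particular, we do not invoke conic duality, metric regularity, or a formula for the tangent cone to the feasible set.

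Several ingredients are known. Lemma~\ref{lem:exact} combines the Lyusternik--Graves correction step, as used by Robinson \cite{Robinson}, with Clarke's exact penalisation \cite{Clarke}; for another elementary route to multipliers see \cite{HaeserSantos}. Lemma~\ref{lem:circuit} is the argument via Cramer's rule and Carath\'eodory's theorem from \cite{DemyanovMalozemov,Dolgopolik}. The device of replacing a vector by nearby vectors with the same mean also occurs in \cite{Dolgopolik}. The simplification has two sources. First, one support function formula (Lemma~\ref{lem:support}) replaces all the separation arguments. Second, we decompose zero into \textit{relative interior} points at the outset, after which one maximality argument (Lemma~\ref{lem:split}) replaces both geometric lemmas and all three constructions.

The paper is arranged as follows. Section~\ref{sub:analytic} treats multipliers, subdifferentials and the penalty function, and Section~\ref{sub:rcq} adds a constraint qualification. Section~\ref{sub:alternance}, which does not depend on Section~\ref{sub:rcq}, deals with alternance and cadres. An example answering a question from \cite{Dolgopolik} is given in Section~\ref{sub:example}, and Chebyshev problems are covered in Section~\ref{sect:chebyshev}.

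\section{First order conditions for minimax problems with cone constraints}

We consider the problem
$$
  \min\: F(x) = \max_{\omega \in W} f(x, \omega) \quad \text{subject to} \quad G(x) \in K, \quad x \in A.
  \eqno{(\mathcal{P})}
$$
Here $A \subseteq \R^d$, $d \ge 1$, is closed and convex, $K$ is a closed convex cone in a Banach space $Y$, and $W$ is a compact Hausdorff space. The feasible set is denoted by $\Omega$, and \textit{a point $x_* \in \Omega$ is fixed throughout}. For $x$ near $x_*$, the functions $f$ and $\nabla_x f$ are assumed to be jointly continuous, and $G$ continuously Fr\'echet differentiable.

For a set $C$ we write $\sigma(h, C) = \sup_{v \in C} \langle v, h \rangle$ for its support function and $\cone C$ for its convex conic hull, which always includes $0$. The polar of a cone $T$ is $T^* = \{ \lambda \mid \langle \lambda, y \rangle \le 0 \; \forall y \in T \}$. The tangent (contingent) cone to a convex set $C$ at $y \in C$ is the closure of $\bigcup_{t > 0} (C - y)/t$. Let $T_A$ and $T_K$ be the tangent cones to $A$ at $x_*$ and to $K$ at $G(x_*)$. Put $N_A = T_A^*$, $B = DG(x_*)$, and
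$$
  W(x_*) = \{ \omega \in W \mid f(x_*, \omega) = F(x_*) \}, \quad
  \Gamma = \{ \nabla_x f(x_*, \omega) \mid \omega \in W(x_*) \}, \quad \partial F = \co \Gamma.
$$
The set $\partial F$ is compact, and $F$ is Lipschitz near $x_*$. Derivatives are understood in the Hadamard sense: $g'(x_*, h)$ is the limit of $(g(x_* + t h') - g(x_*))/t$ as $t \downarrow 0$ and $h' \to h$. A compact convex set whose support function is $g'(x_*, \cdot)$ is the \textit{Hadamard subdifferential} of $g$ at $x_*$.

Besides the Baire and Banach--Alaoglu theorems, we use the following standard facts.
\begin{itemize}
\item[(F1)] $F'(x_*, h) = \sigma(h, \partial F)$ for all $h$ (the Danskin--Demyanov formula \cite[Thrm.~4.4.3]{IoffeTihomirov}).

\item[(F2)] For a convex cone $T$ in a normed space, $\dist(y, T) = \max\{ \langle \lambda, y \rangle \mid \lambda \in T^*, \, \| \lambda \| \le 1 \}$ \cite[Sect.~5.13]{Luenberger}. In particular, $\sigma(\cdot, N_A)$ equals $0$ on $T_A$ and $+\infty$ elsewhere.

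\item[(F3)] For a nonempty convex $C \subseteq \R^d$ one has $0 \in \cl C$ iff $\sigma(\cdot, C) \ge 0$, and $0 \in \interior C$ iff $\sigma(h, C) > 0$ for all $h \ne 0$ \cite[Thrm.~13.1]{Rockafellar}.

\item[(F4)] For convex sets in $\R^d$ one has $\relint(C_1 + C_2) = \relint C_1 + \relint C_2$, and $(1 - t) x + t y \in \relint C$ whenever $x \in \relint C$, $y \in C$ and $0 \le t < 1$ \cite[Cor.~6.6.2, Thrm.~6.1]{Rockafellar}.

\item[(F5)] Every nonzero vector of $\cone S$, $S \subseteq \R^d$, is a positive combination of linearly independent vectors from $S$ (Carath\'eodory's theorem \cite[Cor.~17.1.2]{Rockafellar}).
\end{itemize}

\subsection{Lagrange multipliers, subdifferentials and a penalty function}
\label{sub:analytic}

Let $M = \{ \lambda \in K^* \mid \langle \lambda, G(x_*) \rangle = 0 \}$. Since $T_K = \cl(K + \R\, G(x_*))$, one has $M = T_K^*$. A \textit{Lagrange multiplier} is any $\lambda \in M$ such that $F'(x_*, h) + \langle \lambda, Bh \rangle \ge 0$ for all $h \in T_A$. The \textit{linearised problem} is to minimise $F'(x_*, \cdot)$ over the cone
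$$
  H = \{ h \in T_A \mid Bh \in T_K \}.
$$
The \textit{penalty function} is $\Phi_c = F + c \varphi$, where $\varphi(x) = \dist(G(x), K)$ and $c \ge 0$. A function $g$ has \textit{first order growth} on a set $S \ni x_*$, if there is $\rho > 0$ such that $g(x) \ge g(x_*) + \rho |x - x_*|$ for all $x \in S$ near $x_*$. Finally, with $B^* \colon Y^* \to \R^d$ the adjoint of $B$, define
$$
\begin{aligned}
  \N &= B^* M, & \D &= \partial F + \N + N_A, \\
  \N_c &= B^* \{ \lambda \in M \mid \| \lambda \| \le c \}, \qquad & \D_c &= \partial F + \N_c + N_A.
\end{aligned}
$$
The convex sets $\D_c$ increase with $c$, and their union is $\D$. Each $\N_c$ is compact by the Banach--Alaoglu theorem, so each $\D_c$ is closed. The sets $\N$ and $\D$ need not be closed.

\begin{lemma} \label{lem:support}
The Hadamard subdifferential of $\Phi_c$ at $x_*$ is $\partial \Phi_c = \partial F + \N_c$, and
\begin{equation} \label{eq:support}
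  \sigma(h, \D_c) = \begin{cases} \Phi_c'(x_*, h), & h \in T_A, \\ +\infty, & h \notin T_A, \end{cases}
  \qquad
  \sigma(h, \D) = \begin{cases} F'(x_*, h), & h \in H, \\ +\infty, & h \notin H. \end{cases}
\end{equation}
\end{lemma}

\begin{proof}
As $t \downarrow 0$, the sets $(K - G(x_*))/t$ increase to a dense subset of $T_K$. Hence, as $t \downarrow 0$ and $h' \to h$,
$$
  \frac{\varphi(x_* + t h')}{t} = \dist\Big( Bh + o(1), \frac{K - G(x_*)}{t} \Big) \to \dist(Bh, T_K).
$$
By (F1) and (F2), $\Phi_c'(x_*, h) = F'(x_*, h) + c \dist(Bh, T_K) = \sigma(h, \partial F + \N_c)$. Adding $\sigma(h, N_A)$ gives the first formula in \eqref{eq:support}, and taking the supremum over $c$ gives the second.
\end{proof}

\begin{theorem} \label{thrm:analytic}
Within each of the following two groups all statements are equivalent.
\begin{enumerate}
\item (a) A Lagrange multiplier exists; (b) $0 \in \D$; (c) $0 \in \partial \Phi_c + N_A$ for some $c \ge 0$.

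\item (a) $F'(x_*, h) > 0$ for all $h \in H \setminus \{ 0 \}$; (b) $0 \in \interior \D$; (c) $0 \in \interior(\partial \Phi_c + N_A)$ for some $c \ge 0$; (d) $\Phi_c$ has first order growth on $A$ for some $c \ge 0$.
\end{enumerate}
The statements of the second group imply that $F$ has first order growth on $\Omega$.
\end{theorem}

\begin{proof}
\textbf{Part 1.} For $\lambda \in M$, the closed convex set $\partial F + B^* \lambda + N_A$ has the support function $F'(x_*, h) + \langle \lambda, Bh \rangle$ on $T_A$ and $+\infty$ elsewhere. By (F3) it contains zero iff $\lambda$ is a Lagrange multiplier. The union of these sets is $\D$, and so is the union of the sets $\D_c = \partial \Phi_c + N_A$.

\textbf{Part 2.} By \eqref{eq:support} and (F3), (a) is equivalent to (b). If (b) holds, then $\D$ contains a simplex with zero in its interior. Its vertices lie in a single $\D_c$, which gives (c); the converse is trivial. By \eqref{eq:support} and (F3) again, $0 \in \interior \D_c$ means that the right-hand side of
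$$
  \liminf_{x \to x_*, \; x \in A \setminus \{ x_* \}} \frac{\Phi_c(x) - \Phi_c(x_*)}{|x - x_*|}
  = \min_{h \in T_A, \; |h| = 1} \Phi_c'(x_*, h)
$$
is positive (both sides are $+\infty$ if $A = \{ x_* \}$). The equality holds because the unit sphere is compact and the limit points of $(x - x_*)/|x - x_*|$ are exactly the unit vectors of $T_A$. Positivity of the left-hand side is first order growth, so (c) is equivalent to (d). The last claim follows from $\Phi_c = F$ on $\Omega$.
\end{proof}

\subsection{Robinson's constraint qualification and exactness}
\label{sub:rcq}

A constraint qualification is needed only to pass from local optimality to the conditions above. \textit{Robinson's constraint qualification} (RCQ) requires that $0 \in \interior\{ G(x_*) + B(A - x_*) - K \}$. For $r > 0$ put
$$
  A_r = \{ x \in A \mid |x - x_*| \le r \}, \qquad S_r = G(x_*) + B(A_r - x_*) - K.
$$

\begin{lemma} \label{lem:exact}
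Let RCQ hold. Then:
\begin{enumerate}
\item there is $\varepsilon > 0$ such that $\{ y \in Y \mid \| y \| \le \varepsilon r \} \subseteq S_r$ for all small $r > 0$;

\item if $g$ is Lipschitz near $x_*$ and $x_*$ is a local minimiser of $g$ on $\Omega$, then $x_*$ is a local minimiser of $g + c \varphi$ on $A$ for all large $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1.} The sets $S_r$ are convex and closed (as $A_r$ is compact), and they increase to a neighbourhood of zero. By Baire's theorem some $S_n$ has an interior point $y$. For some $m \ge n$ the set $S_m$ contains a negative multiple of $y$, whence $0 \in \interior S_m$. Convexity of $A$ and $K$ gives $(r/m) S_m \subseteq S_r$ for $r \le m$, and the claim follows.

\textbf{Part 2.} Take $r$ so small that Part~1 applies, $g \ge g(x_*)$ on $\Omega \cap A_r$, $g$ is Lipschitz on $A_r$ with a constant $\ell$, and
\begin{equation} \label{eq:strict}
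  \| G(u) - G(u') - B(u - u') \| \le \frac{\varepsilon}{12} |u - u'| \quad \forall u, u' \in A_r.
\end{equation}
Let $c > 8 \ell / \varepsilon$, and let $x$ minimise $g + c \varphi$ on $A_r$. It suffices to show that $\varphi(x) = 0$, for then $x \in \Omega$ and the minimum value is $g(x) \ge g(x_*)$.

Suppose that $\varphi(x) > 0$. Choose $k \in K$ with $\delta := \| G(x) - k \| \le 2 \varphi(x)$, and put $t = \delta/(\delta + \varepsilon r)$, so that $rt \le 2 \varphi(x)/\varepsilon$. The vector $\frac{1 - t}{t}(k - G(x))$ has norm $\varepsilon r$, so it equals $G(x_*) + B(a - x_*) - k'$ for some $a \in A_r$ and $k' \in K$. For $z = x + t(a - x) \in A_r$ this gives
$$
  G(z) - \big( (1 - t) k + t k' \big)
  = \big[ G(z) - G(x) - B(z - x) \big] + t \big[ G(x) - G(x_*) - B(x - x_*) \big].
$$
Now $|z - x| \le 2rt \le 4 \varphi(x)/\varepsilon$, and \eqref{eq:strict} yields $\varphi(z) \le \varepsilon r t/4 \le \varphi(x)/2$. Thus
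$$
  g(z) + c \varphi(z) \le g(x) + (4 \ell/\varepsilon + c/2) \varphi(x) < g(x) + c \varphi(x),
$$
contrary to the choice of $x$.
\end{proof}

\begin{theorem} \label{thrm:rcq}
Let RCQ hold. Then:
\begin{enumerate}
\item if $x_*$ is a locally optimal solution of $(\mathcal{P})$, then it is a local minimiser of $\Phi_c$ on $A$ for all large $c$ (i.e. $\Phi_c$ is locally exact), and the Lagrange multipliers form a nonempty, convex, bounded and weak${}^*$ compact set;

\item a Lagrange multiplier exists iff $h = 0$ solves the linearised problem;

\item $F$ has first order growth on $\Omega$ iff the statements of the second group in Theorem~\ref{thrm:analytic} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Exactness is Lemma~\ref{lem:exact} with $g = F$. It gives $\Phi_c'(x_*, \cdot) \ge 0$ on $T_A$. Since $\D_c$ is closed, \eqref{eq:support} and (F3) give $0 \in \D_c$, so a multiplier exists. The set of multipliers is an intersection of weak${}^*$ closed half-spaces, and it remains to bound it. If $\lambda$ is a multiplier and $y = G(x_*) + B(a - x_*) - k \in S_r$, then
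$$
  \langle \lambda, y \rangle \ge \langle \lambda, B(a - x_*) \rangle \ge - F'(x_*, a - x_*)
  \ge - r \max_{v \in \partial F} |v|.
$$
Hence $\| \lambda \| \le \max_{v \in \partial F} |v| / \varepsilon$ by Lemma~\ref{lem:exact}.

\textbf{Part 2.} If $0 \in \D$, then $F'(x_*, \cdot) \ge 0$ on $H$ by \eqref{eq:support}. Conversely, if $F'(x_*, \cdot) \ge 0$ on $H$, then $x_*$ minimises $\max_{v \in \Gamma} \langle v, x - x_* \rangle$ subject to $G(x_*) + B(x - x_*) \in K$ and $x \in A$. This problem has the form $(\mathcal{P})$, with the same RCQ and the same multipliers at $x_*$, so Part~1 applies.

\textbf{Part 3.} If $F$ has first order growth on $\Omega$ with a constant $\rho$, then Lemma~\ref{lem:exact} with $g(x) = F(x) - \rho |x - x_*|$ gives statement 2(d). The converse is contained in Theorem~\ref{thrm:analytic}.
\end{proof}

\subsection{Alternance conditions and cadres}
\label{sub:alternance}

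Fix a basis $Z$ of $\R^d$ and sets $\eta$ and $n_A$ with $\cone \eta = \N$ and $\cone n_A = N_A$.

\begin{definition}
Let $V_1, \ldots, V_p$, $p \le d + 1$, be a list formed by a nonempty group of vectors from $\Gamma$, then a group from $\eta$, and then a group from $n_A$; the last two groups may be empty. The list is a \textit{$p$-point alternance}, if one can append $V_{p + 1}, \ldots, V_{d + 1} \in Z$ so that the determinants $\Delta_s = \det[V_1, \ldots, V_{s - 1}, V_{s + 1}, \ldots, V_{d + 1}]$ satisfy
\begin{equation} \label{eq:signs}
  \Delta_1, \ldots, \Delta_p \text{ are nonzero and alternate in sign}, \qquad \Delta_s = 0 \text{ for } s > p.
\end{equation}
It is a \textit{$p$-point cadre}, if its rank is $p - 1$ and remains so after deleting any one vector; the coefficients of a nontrivial linear relation are then called \textit{cadre multipliers}. An alternance is \textit{complete}, if $p = d + 1$. A \textit{generalised} alternance is defined in the same way, with $\partial F$, $\N$, $N_A$ in place of $\Gamma$, $\eta$, $n_A$.
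\end{definition}

Call any list $V_1, \ldots, V_p$ in $\R^d$ a \textit{positive circuit}, if it has rank $p - 1$ and $\sum_i \beta_i V_i = 0$ for some $\beta_i > 0$. This property does not depend on the order of the vectors and forces $p \le d + 1$. The zero vector alone is a positive circuit. Each member of a positive circuit lies in the span of the others. Thus a list grouped as in the definition is a cadre with positive multipliers iff it is a positive circuit.

\begin{lemma} \label{lem:circuit}
\begin{enumerate}
\item A list $V_1, \ldots, V_p$ can be extended by vectors from $Z$ so that \eqref{eq:signs} holds iff it is a positive circuit. In particular, alternances are exactly cadres with positive multipliers.

\item If $-V \in \cone S$, then $V$ and some linearly independent vectors from $S$ (possibly none) form a positive circuit.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cramer's rule, the vector $\delta = ((-1)^s \Delta_s)_{s = 1}^{d + 1}$ is a linear relation among $V_1, \ldots, V_{d + 1}$. It is nonzero iff these vectors have rank $d$, and then it spans all their relations. Condition \eqref{eq:signs} says that $\pm \delta = (\beta_1, \ldots, \beta_p, 0, \ldots, 0)$ with $\beta_i > 0$, so it makes $V_1, \ldots, V_p$ a positive circuit. Conversely, a positive circuit can be completed to rank $d$ by $d + 1 - p$ vectors from $Z$, and then $\delta$ is a nonzero multiple of $(\beta_1, \ldots, \beta_p, 0, \ldots, 0)$. Part~2 is (F5).
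\end{proof}

\begin{theorem} \label{thrm:alternance}
\begin{enumerate}
\item One has $0 \in \D$ iff an alternance exists iff a generalised alternance exists.

\item If a complete alternance exists, generalised or not, then $0 \in \interior \D$ and $\partial F \ne \{ 0 \}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} If $0 \in \D$, then zero is a nonnegative combination of vectors from $\Gamma \cup \eta \cup n_A$ in which some $V \in \Gamma$ has a positive coefficient. Hence $-V \in \cone(\Gamma \cup \eta \cup n_A)$, and Lemma~\ref{lem:circuit} gives, after reordering, an alternance. Every alternance is a generalised one. Given a generalised alternance, scale its relation $\sum_i \beta_i V_i = 0$ so that the coefficients of the first group sum to one. The relation then reads $0 \in \D$.

\textbf{Part 2.} Let $\sigma(h, \D) \le 0$. As $\N$ and $N_A$ are cones, $\langle V_i, h \rangle \le 0$ for all $i$. The relation $\sum_i \beta_i V_i = 0$ makes all these inequalities equalities, and the $V_i$ span $\R^d$, so $h = 0$. By (F3), $0 \in \interior \D$. Also $V_1 \ne 0$, because $\Delta_2 \ne 0$.
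\end{proof}

The converse to the second part is the delicate point of the theory. It rests on the following observation.

\begin{lemma} \label{lem:split}
Let $C_1, \ldots, C_m$ be convex sets whose union spans $\R^d$, and let some vectors $V_i \in \relint C_i$, $i = 1, \ldots, m$, form a positive circuit. Then there is a positive circuit of $d + 1$ vectors that consists of $m$ nonempty groups, the $i$th group lying in $\relint C_i$.
\end{lemma}

\begin{proof}
Take a longest positive circuit consisting of such groups, and let $E$ be its linear span. If $E \ne \R^d$, then some $C_i$ contains a point $u \notin E$. Pick $V$ in the $i$th group and put $z = t(u - V)$, where $t > 0$ is so small that $V \pm z \in \relint C_i$. Replace $V$ by the two vectors $V + z$ and $V - z$, giving each of them half of the coefficient of $V$. The positive relation is preserved. Since $z \notin E$, the rank and the length both grow by one. We obtain a longer positive circuit, which is impossible. Hence $E = \R^d$, and the length is $d + 1$.
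\end{proof}

A cone $C$ is called \textit{pointed}, if $C \cap (-C) = \{ 0 \}$.

\begin{theorem} \label{thrm:complete}
Let $0 \in \interior \D$. Then a generalised complete alternance exists in each of the following cases:
\begin{enumerate}
\item $\interior \partial F \ne \emptyset$;

\item $\N + N_A \ne \R^d$, and one of the cones $\N$, $N_A$ has an interior point;

\item $N_A = \{ 0 \}$, and either $-w \in \partial F$ for some $w \in \N \setminus \{ 0 \}$, or $0 \notin \partial F$, or $\N$ is pointed;

\item the previous assumption holds with $\N$ and $N_A$ interchanged.
\end{enumerate}
\end{theorem}

\begin{proof}
By (F4) one can write
$$
  0 = v + w_1 + w_2, \qquad v \in \relint \partial F, \quad w_1 \in \relint \N, \quad w_2 \in \relint N_A.
$$
By Lemmas~\ref{lem:split} and \ref{lem:circuit}, it suffices to select from $v, w_1, w_2$ a positive circuit that includes $v$ and is such that the sets corresponding to the selected vectors span $\R^d$. The two cones play symmetric roles.

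\textbf{Case I.} Apply Lemma~\ref{lem:circuit} to $-v \in \cone\{ w_1, w_2 \}$. The circuit includes $v$, and $\partial F$ spans $\R^d$.

\textbf{Case II.} Let, say, $\interior \N \ne \emptyset$, so that $w_1 \in \interior \N$. Apply Lemma~\ref{lem:circuit} to $-w_1 \in \cone\{ v, w_2 \}$. The circuit includes $w_1$, and $\N$ spans $\R^d$. It includes $v$ as well. Otherwise $-w_1 \in N_A$, so the cone $\N + N_A$ has zero in its interior and equals $\R^d$.

\textbf{Cases III and IV.} Let $N_A = \{ 0 \}$. Then $\partial F \cup \N$ spans $\R^d$ and $v = -w_1$, so $v, w_1$ is the required circuit unless $v = w_1 = 0$. That cannot happen if $0 \notin \partial F$. If it happens and $w$ is as in the assumption, replace $v, w_1$ by $-w/2, w/2$, which lie in $\relint \partial F$ and $\relint \N$ by (F4). If it happens and $\N$ is pointed, then $0 \in \relint \N$ forces $\N = \{ 0 \}$; thus $\partial F = \D$ and Case~I applies.
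\end{proof}

\begin{remark}
(i)~In \cite[Thrm.~2.24]{Dolgopolik} it is also assumed that $\partial F \ne \{ 0 \}$ and that $w$ lies in the relative interior of the cone. Neither assumption was needed above.

(ii)~Lemma~\ref{lem:split} gives an exact criterion: \textit{a generalised complete alternance exists iff $C_1 = \partial F$, together with none, one or both of the cones $\N$, $N_A$, satisfies the hypotheses of that lemma.} To prove necessity, let $C_1, \ldots, C_m$ be the sets corresponding to the nonempty groups of the alternance; they span $\R^d$. Scale the relation $\sum_j \beta_j V_j = 0$ as in the proof of Theorem~\ref{thrm:alternance}, and let $y_i \in C_i$ be its partial sum over the $i$th group. Every relation among the $y_i$ is a relation among the $V_j$, so the $y_i$ have rank $m - 1$. The second part of the same proof shows that $0 \in \interior(C_1 + \ldots + C_m)$, so (F4) gives $u_i \in \relint C_i$ with zero sum. For small $t > 0$ the vectors $(1 - t) y_i + t u_i \in \relint C_i$ have zero sum and rank $m - 1$, as required. \qed
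\end{remark}

\subsection{An example}
\label{sub:example}

In \cite[Example~2.28]{Dolgopolik} it is asked whether RCQ, $0 \in \interior \D$ and $\partial F \ne \{ 0 \}$ together imply the existence of a generalised complete alternance. A small variation of the examples given there shows that they do not, even if $0 \notin \partial F$ and $x_*$ is not isolated in $\Omega$.

\begin{example}
Let $d = 2$, $F(x) = x^{(1)}$, $G(x) = x^{(2)}$, $K = \{ 0 \} \subset \R$, $A = \{ x \mid x^{(1)} \ge 0 \}$ and $x_* = 0$. Then RCQ holds, since $B(A) = \R$. In terms of the canonical basis,
$$
  \partial F = \{ e_1 \}, \qquad \N = \R e_2, \qquad N_A = \cone\{ -e_1 \}, \qquad \D = \{ y \mid y^{(1)} \le 1 \},
$$
so $0 \in \interior \D$. However, among any three vectors on the two coordinate axes, two are linearly dependent. Hence one of the determinants $\Delta_s$ vanishes, and no generalised complete alternance exists. \qed
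\end{example}

\section{First order conditions for Chebyshev problems with cone constraints}
\label{sect:chebyshev}

For a continuous function $\psi \colon W \to \R$, consider the problem
$$
  \min\: F(x) = \max_{\omega \in W} |f(x, \omega) - \psi(\omega)| \quad \text{subject to} \quad
  G(x) \in K, \quad x \in A. \eqno{(\mathcal{C})}
$$

\begin{corollary}
Theorems~\ref{thrm:analytic}, \ref{thrm:rcq}, \ref{thrm:alternance}, \ref{thrm:complete} and Lemma~\ref{lem:circuit} hold for the problem $(\mathcal{C})$ with
$$
  \Gamma = \big\{ s \nabla_x f(x_*, \omega) \bigm| \omega \in W, \; s = \pm 1, \;
  s (f(x_*, \omega) - \psi(\omega)) = F(x_*) \big\}.
$$
\end{corollary}

\begin{proof}
The problem $(\mathcal{C})$ is the problem $(\mathcal{P})$ for the function $s(f(x, \omega) - \psi(\omega))$, with $(\omega, s)$ ranging over the compact space $W \times \{ -1, 1 \}$.
\end{proof}

This covers Theorems~4.1, 4.3, 4.5 and 4.6 of \cite{Dolgopolik}. The second statement of Theorem~4.5 there is the inclusion $0 \in \D$ written out by means of the definitions of $\N$ and $N_A$.

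\section{Conclusions}

The first order theory of cone constrained minimax problems can be read off from the convex sets $\D_c$ and their union $\D$. Their support functions describe the penalised and the linearised problems, which yields the analytic equivalences. Cadres and alternances are the positive circuits that certify $0 \in \D$. A generalised complete alternance exists precisely when such a circuit can be chosen in the relative interiors of sets that span the whole space.

\end{document}
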